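# Regret Minimization in Combinatorial Auctions and the Limits of Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers several items to several bidders and seeks a truthful mechanism that minimizes the worst-case gap between the optimal welfare and her revenue. Koçyiğit, Kuhn and Rujeerapaiboon solved this problem for additive bidders whose values range over a box anchored at the origin. We solve it for monotone valuations with arbitrary complementarities and for arbitrary downward closed allocation constraints. We assume that each bidder has his own compact uncertainty set, which is closed under scaling down and under restriction to subsets of the items. The minimax regret is exactly a fraction $1/e$ of the largest possible welfare. It is attained by a VCG auction whose bundle reserve prices share one random scale, and Bayesian mechanisms do no better. If the bidders are additive, their sets are convex with common item-wise upper bounds, and unit supply is the only constraint, then selling separately is optimal if and only if these bounds can all be reached in one scenario. Finally, we study additive bidders on boxes with a common positive lower bound for each item. If every lower bound is less than $1/(e+1)$ times the item's largest upper bound and there are sufficiently many bidders, we obtain the exact minimax regret and an optimal separable mechanism. For symmetric bidders, the resulting formula fails beyond this threshold.

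*Key words:* combinatorial auctions, robust mechanism design, minimax regret, reserve prices, separation

## 1. Introduction

Suppose that $J$ items are to be auctioned to $I$ bidders with quasilinear preferences. Each bidder privately knows his valuation, which assigns a value to every bundle of items. The items may be substitutes or complements, and the seller may face constraints on which bidders she can serve together.

The Bayesian approach gives the seller a prior over the valuations. It yields a complete solution for one item and independent bidders (Myerson 1981), but explicit solutions for several items are rare. The robust approach replaces the prior with partial information. Under the minimax regret criterion, the seller knows only a set of possible valuations, and she minimizes the largest amount by which her revenue can fall short of that of a fully informed seller. Bergemann and Schlag (2008) solve this problem for one bidder and one item, and Koçyiğit et al. (2021) solve it for one additive bidder and several items.

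Our point of departure is the theorem of Koçyiğit et al. (2024). If the bidders are additive and bidder $i$'s value for item $j$ ranges over $[0,\overline v^i_j]$, then separate second price auctions with random reserve prices are optimal, and the minimax regret is $\sum_j\max_i\overline v^i_j/e$. Zhang (2022) obtains the same value for general mechanisms evaluated at their worst equilibrium. Both results need additive valuations and a box anchored at the origin. Zhang (2022, footnote 6) asks what the optimal mechanism looks like when there are complementarities, and Koçyiğit et al. (2024) conjecture that separation stays optimal well beyond their model. We address both questions, with the following contributions.

(i) We determine the minimax regret and an optimal mechanism for general monotone valuations and downward closed allocation constraints. The uncertainty set may be any product of compact sets that are closed under scaling down and under restriction to subsets of the items. The minimax regret is $\overline W/e$, where $\overline W$ is the largest welfare in any scenario (Theorem 2). We also construct a worst-case distribution under which no Bayesian mechanism does better (Theorem 3). The theorem of Koçyiğit et al. (2024) is the case of additive valuations on a box.

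(ii) We prove a converse to the separation theorem. Consider additive bidders, one unit of each item and no further constraints. If the sets in (i) are convex and have common positive item-wise upper bounds $\overline v^\star_j$, then a separable mechanism is optimal if and only if $\overline W=\sum_j\overline v^\star_j$ (Theorem 4). When this condition fails, separation can inflate the regret by a factor arbitrarily close to $e$.

(iii) We extend the separation theorem to boxes in which all values for item $j$ are at least $\underline v_j$. Let $\overline v^\star_j$ be the largest upper bound for this item. If $\underline v_j<\overline v^\star_j/(e+1)$ for all $j$ and the number of bidders exceeds an explicit bound, then the minimax regret is exactly $\sum_j(\overline v^\star_j-\underline v_j)/e$, and a new separable mechanism attains it. If the bidders are symmetric and $\underline v_j>\overline v^\star_j/(e+1)$ for some $j$, then this formula fails for every number of bidders (Theorem 5).

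Several ingredients come from earlier work. The mechanism in (i) is a lottery over affine maximizers (Roberts 1979), and its random scale follows the price distribution of Bergemann and Schlag (2008). Likhodedov and Sandholm (2005) and Balcan et al. (2008) use random reserves and prices to earn a logarithmic fraction of the welfare in combinatorial settings. The latter paper recovers the welfare as the area under a demand curve, and we use the same idea. Kleinberg and Yuan (2013) compare revenue with welfare for single-parameter bidders. Our worst-case distribution adapts the product constructions of Zhang (2022) and Koçyiğit et al. (2024) to non-additive valuations.

The paper also relates to robust separation and bundling results for one buyer under other kinds of information (Carroll 2017, Che and Zhong 2021). Positive lower bounds are studied by Anunrojwong et al. (2023) for one item and by Anunrojwong (2026) for identical units, in both cases for i.i.d. or positively dependent values. They show that the seller can gain by serving low bidders. The mechanism in (iii) shares this feature, but its guarantee holds in every scenario.

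*Notation.* We write $\Delta(\mathcal A)$ for the probability distributions on $\mathcal A$ and $y^+$ for $\max\{y,0\}$. Random variables carry tildes. Superscripts refer to bidders and subscripts to items. All mechanisms are Borel measurable.

## 2. Problem Formulation

Let $\mathcal I=\{1,\dots,I\}$ and $\mathcal J=\{1,\dots,J\}$. A *valuation* is a monotone function $v^i:2^{\mathcal J}\to\mathbb R_+$ with $v^i(\emptyset)=0$. The seller knows that $v^i$ belongs to a nonempty compact set $\mathcal V^i$. A *scenario* is a profile $\boldsymbol v\in\mathcal V=\times_{i\in\mathcal I}\mathcal V^i$.

An *allocation* is a list $A=(A^1,\dots,A^I)$ of bundles. The nonempty set $\mathcal F$ of feasible allocations is assumed throughout to be *downward closed*: replacing any one bundle by $\emptyset$ preserves feasibility. The standard example is the set $\mathcal F_0$ of all lists of pairwise disjoint bundles. Multiple copies, caps on the number of winners and conflicts between bidders are also allowed. Define

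$$
\overline v^i(S)=\max_{v^i\in\mathcal V^i}v^i(S),\qquad W(\boldsymbol v)=\max_{A\in\mathcal F}\sum_{i\in\mathcal I}v^i(A^i),\qquad \overline W=\max_{A\in\mathcal F}\sum_{i\in\mathcal I}\overline v^i(A^i).
$$

A fully informed seller earns $W(\boldsymbol v)$. Since $\mathcal V$ is a product, $\overline W=\max_{\boldsymbol v\in\mathcal V}W(\boldsymbol v)$.

A mechanism consists of an allocation rule $\boldsymbol q:\mathcal V\to\Delta(\mathcal F)$ and a payment rule $\boldsymbol m:\mathcal V\to\mathbb R^I$. Under truthful reporting, bidder $i$ has utility $u^i(\boldsymbol v)=\sum_{A\in\mathcal F}q_A(\boldsymbol v)v^i(A^i)-m^i(\boldsymbol v)$. The mechanism is *feasible* if, for all $i\in\mathcal I$, $\boldsymbol v\in\mathcal V$ and $w^i\in\mathcal V^i$,

$$
u^i(\boldsymbol v)\ge\sum_{A\in\mathcal F}q_A(w^i,\boldsymbol v^{-i})v^i(A^i)-m^i(w^i,\boldsymbol v^{-i}),\tag{IC}
$$

$$
u^i(\boldsymbol v)\ge0.\tag{IR}
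$$

The *regret* in scenario $\boldsymbol v$ is $W(\boldsymbol v)-\sum_i m^i(\boldsymbol v)$. With $\mathcal X$ denoting the set of feasible mechanisms, the seller solves

$$
z^\star=\inf_{(\boldsymbol q,\boldsymbol m)\in\mathcal X}\ \sup_{\boldsymbol v\in\mathcal V}\ W(\boldsymbol v)-\sum_{i\in\mathcal I}m^i(\boldsymbol v).\tag{MDP}
$$

The next property says that the seller cannot rule out that a bidder cares less, or cares about fewer items.

**Definition 1 (Hereditary Sets).** The set $\mathcal V^i$ is *hereditary* if it contains the valuation $T\mapsto t\,v^i(T\cap S)$ for all $v^i\in\mathcal V^i$, $t\in[0,1]$ and $S\subseteq\mathcal J$.

For example, take the additive, unit-demand, submodular, subadditive or single-minded valuations, or all valuations. Imposing arbitrary finite non-negative upper bounds on the bundle values within any of these classes gives a compact hereditary set.

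We speak of the *additive model* if all valuations are additive and $\mathcal F=\mathcal F_0$. In this model we identify $v^i$ with its vector of item values $(v^i_j)_{j\in\mathcal J}$, and we set $\overline v^i_j=\overline v^i(\{j\})$ and $\overline v^\star_j=\max_i\overline v^i_j$. Only the probability $q^i_j(\boldsymbol v)$ that bidder $i$ receives item $j$ then matters. Any non-negative probabilities with $\sum_iq^i_j(\boldsymbol v)\le1$ can be realized by independent draws.

**Definition 2 (Separability).** In the additive model, a mechanism is *separable* if each $q^i_j$ depends only on the bids for item $j$, and each $m^i$ is a sum of $J$ terms, the $j$th of which depends only on these bids.

## 3. One-Dimensional Pricing Problems

Two distributions on $[1/e,1]$ arise in the pricing problem of Bergemann and Schlag (2008). They are given by

$$
\mathbb Q(\tilde s\le s)=1+\log s\qquad\text{and}\qquad\mathbb G(\tilde t\ge t)=\frac1{et}.\tag{1}
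$$

The distribution $\mathbb Q$ has density $1/s$. The equal-revenue distribution $\mathbb G$ has density $1/(et^2)$ on $[1/e,1)$, an atom of mass $1/e$ at $1$, and mean $2/e$. The result that we extend reads as follows.

**Theorem 1 (Koçyiğit et al. 2024, Theorem 4).** *In the additive model with $\mathcal V^i=\times_j[0,\overline v^i_j]$ and all $\overline v^i_j>0$, we have $z^\star=\sum_j\overline v^\star_j/e$. It is optimal to sell each item $j$ in a second price auction with reserve price $\tilde s\,\overline v^\star_j$, where $\tilde s\sim\mathbb Q$.*

Our lower bounds rely on a standard calculation.

**Lemma 1.** *Let $0\le c\le1/e$, let $x,p:[c,1]\to\mathbb R$, and set $u(t)=tx(t)-p(t)$. The inequalities*

$$
u(t)\ge tx(t')-p(t')\qquad\forall t,t'\in[c,1]\tag{2}
$$

*hold if and only if $x$ is nondecreasing and $u(t)=u(c)+\int_c^tx(\tau)\,\mathrm d\tau$ for all $t$. In this case, $\mathbb E_{\mathbb G}[p(\tilde t)]=x(1)/e-u(1/e)$.*

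*Proof.* The equivalence is the characterization of incentive compatibility of Myerson (1981). By (1) and Fubini's theorem,

$$
\mathbb E_{\mathbb G}[\tilde t\,x(\tilde t)]=\frac{x(1)}e+\int_{1/e}^1\frac{x(t)}{et}\,\mathrm dt,\qquad\mathbb E_{\mathbb G}[u(\tilde t)]=u(1/e)+\int_{1/e}^1\frac{x(t)}{et}\,\mathrm dt.
$$

Subtracting the second identity from the first proves the claim. $\square$

We apply Lemma 1 along rays. Fix a feasible mechanism, a scenario $\boldsymbol v$, and a bidder $i$ whose set is hereditary. Let

$$
x(t)=\sum_{A\in\mathcal F}q_A(tv^i,\boldsymbol v^{-i})\,v^i(A^i),\qquad p(t)=m^i(tv^i,\boldsymbol v^{-i}),\qquad t\in[0,1].\tag{3}
$$

Then (IC) implies (2), and monotonicity of $v^i$ gives $x(1)\le v^i(\mathcal J)$. Hence

$$
\mathbb E_{\mathbb G}\big[m^i(\tilde tv^i,\boldsymbol v^{-i})\big]\le\frac{v^i(\mathcal J)}e-u^i(v^i/e,\boldsymbol v^{-i}).\tag{4}
$$

## 4. Optimality Results

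We now construct a mechanism for the general problem. For $s\in[0,1]$, the seller sets the reserve price $s\overline v^i(S)$ for selling bundle $S$ to bidder $i$. The largest surplus net of these reserves is

$$
\Phi(s,\boldsymbol v)=\max_{A\in\mathcal F}\sum_{k\in\mathcal I}\big(v^k(A^k)-s\overline v^k(A^k)\big).\tag{5}
$$

Let $A_s(\boldsymbol v)$ be the first maximizer in a fixed ordering of $\mathcal F$. Let $\Phi^{-i}(s,\boldsymbol v^{-i})$ be the maximum in (5) under the additional constraint $A^i=\emptyset$. The *VCG auction with scale $s$* implements $A_s(\boldsymbol v)$ and charges

$$
m^i_s(\boldsymbol v)=v^i(A^i_s(\boldsymbol v))-\Phi(s,\boldsymbol v)+\Phi^{-i}(s,\boldsymbol v^{-i}).\tag{6}
$$

The mechanism $(\boldsymbol q^\star,\boldsymbol m^\star)$ is the average of these auctions over $\tilde s\sim\mathbb Q$. One draw of $\tilde s$ is used for all bidders and bundles.

**Remark 1.** Each of these auctions is feasible. Indeed, if a report of bidder $i$ leads to the allocation $B$, then his utility is

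$$
\sum_{k\in\mathcal I}\big(v^k(B^k)-s\overline v^k(B^k)\big)-\Phi^{-i}(s,\boldsymbol v^{-i}).
$$

A truthful report maximizes this expression and yields $\Phi-\Phi^{-i}\ge0$. Since (IC) and (IR) are linear in the mechanism, $(\boldsymbol q^\star,\boldsymbol m^\star)$ is feasible too. Truthful bidding remains dominant even if $\tilde s$ is announced in advance. $\square$

We first bound the regret of this mechanism. This step does not require hereditary sets.

**Proposition 1.** *The regret of $(\boldsymbol q^\star,\boldsymbol m^\star)$ is at most $\overline W/e$ in every scenario.*

*Proof.* Fix $\boldsymbol v$ and suppress it from the notation. Removing bidder $i$'s bundle from $A_s$ leaves a feasible allocation, so

$$
\Phi^{-i}(s)\ge\Phi(s)-v^i(A^i_s)+s\overline v^i(A^i_s).
$$

By (6), this means that $m^i_s\ge s\overline v^i(A^i_s)$.

The function $\Phi$ is a maximum of finitely many affine functions of $s$. At all but finitely many points, its derivative therefore equals the slope of any maximizing piece, that is, $\Phi'(s)=-\sum_i\overline v^i(A^i_s)$. At these points the revenue is at least $-s\Phi'(s)$. Integrating against the density $1/s$ gives

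$$
\sum_{i\in\mathcal I}(m^\star)^i(\boldsymbol v)\ge-\int_{1/e}^1\Phi'(s)\,\mathrm ds=\Phi(1/e)-\Phi(1).
$$

We have $\Phi(1)=0$ because $v^i\le\overline v^i$ and the empty allocation is feasible. Evaluating the sum in (5) at a welfare-maximizing allocation gives $\Phi(1/e)\ge W(\boldsymbol v)-\overline W/e$. $\square$

For the matching lower bound, choose $A_\star\in\mathcal F$ with $\sum_i\overline v^i(A^i_\star)=\overline W$. For each $i$, put $b^i=\overline v^i(A^i_\star)$, choose $w^i\in\mathcal V^i$ with $w^i(A^i_\star)=b^i$, and define

$$
\hat v^i(T)=w^i(T\cap A^i_\star)\qquad\forall T\subseteq\mathcal J.\tag{7}
$$

Let $\mathbb P^\star$ be the distribution of $(\tilde t^1\hat v^1,\dots,\tilde t^I\hat v^I)$, where the $\tilde t^i\sim\mathbb G$ are independent. If all sets are hereditary, then $\mathbb P^\star\in\Delta(\mathcal V)$. Write

$$
z(\boldsymbol m,\mathbb P)=\mathbb E_{\mathbb P}\Big[W(\tilde{\boldsymbol v})-\sum_{i\in\mathcal I}m^i(\tilde{\boldsymbol v})\Big]
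$$

for the expected regret. We call a mechanism *Bayesian feasible* under $\mathbb P^\star$ if its payments are integrable, both ex ante and for each fixed own report, and (IC) and (IR) hold in expectation over $\tilde{\boldsymbol v}^{-i}$. Here only valuations and reports in the support of $\tilde v^i$ are considered.

**Proposition 2.** *If all $\mathcal V^i$ are hereditary, then $z(\boldsymbol m,\mathbb P^\star)\ge\overline W/e$ for every mechanism that is feasible, or Bayesian feasible under $\mathbb P^\star$.*

*Proof.* Monotonicity gives $\hat v^i(T)\le b^i$ for all $T$, with equality for $T=A^i_\star$ and $T=\mathcal J$. Thus the optimal welfare is $\sum_i\tilde t^ib^i$, and its expectation is $2\overline W/e$.

For a feasible mechanism, (4) and (IR) bound bidder $i$'s expected payment by $b^i/e$, conditionally on the other valuations. For a Bayesian feasible mechanism, average the functions in (3), formed with $v^i=\hat v^i$, over $\tilde{\boldsymbol v}^{-i}$. By independence, the averages are the interim quantities. They satisfy (2), $x(1)\le b^i$ and $u(1/e)\ge0$, so Lemma 1 gives the same bound. In both cases the expected revenue is at most $\overline W/e$. $\square$

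Propositions 1 and 2 yield our main result.

**Theorem 2.** *If $\mathcal F$ is downward closed and all $\mathcal V^i$ are compact and hereditary, then $(\boldsymbol q^\star,\boldsymbol m^\star)$ is optimal in* (MDP), *and*

$$
z^\star=\frac{\overline W}e=\frac1e\max_{A\in\mathcal F}\sum_{i\in\mathcal I}\overline v^i(A^i).
$$

*Proof.* By Remark 1 and Proposition 1, the mechanism is feasible and has worst-case regret at most $\overline W/e$. The worst-case regret of any feasible mechanism is at least its expected regret under $\mathbb P^\star$, which is at least $\overline W/e$ by Proposition 2. $\square$

**Remark 2.** We record three instances with $\mathcal F=\mathcal F_0$.

- If $\mathcal V^i$ contains all valuations with $v^i(S)\le\sum_{j\in S}\overline v^i_j$ for every $S$, then $z^\star=\sum_j\overline v^\star_j/e$. Thus the value in Theorem 1 is unchanged when substitutes and complements are admitted under the same bounds.
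- If the bidders have unit demand and item values in $[0,\overline v^i_j]$, then $ez^\star$ is the maximum weight of a matching under the weights $\overline v^i_j$.
- If the seller knows only that $v^i(\mathcal J)\le B^i$, then $ez^\star$ is the sum of the $\min\{I,J\}$ largest bounds $B^i$.

In the setting of Theorem 1, enlarging each $\overline v^i_j$ to $\overline v^\star_j$ leaves $\overline W$ unchanged. Problem (5) then decomposes by item, and our mechanism becomes that of Theorem 1 up to tie-breaking. $\square$

The same two bounds solve the zero-sum game in which the seller chooses a mechanism and nature chooses a distribution.

**Theorem 3 (Nash Equilibrium).** *Under the assumptions of Theorem 2,*

$$
z(\boldsymbol m^\star,\mathbb P)\le z(\boldsymbol m^\star,\mathbb P^\star)=\overline W/e\le z(\boldsymbol m,\mathbb P^\star)
$$

*for every $\mathbb P\in\Delta(\mathcal V)$ and every mechanism that is feasible, or Bayesian feasible under $\mathbb P^\star$.*

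*Proof.* Proposition 1 gives $z(\boldsymbol m^\star,\mathbb P)\le\overline W/e$, and Proposition 2 gives $z(\boldsymbol m,\mathbb P^\star)\ge\overline W/e$. Applying both to $(\boldsymbol m^\star,\mathbb P^\star)$ gives the equality. $\square$

**Remark 3.** Zhang (2022) admits arbitrary mechanisms in which each bidder can secure non-negative utility, and he evaluates them at the worst prior and the worst equilibrium. Under the assumptions of Theorem 2, the infimum of this criterion over mechanisms that have an equilibrium under every prior is also $\overline W/e$. The lower bound follows from Proposition 2 and the revelation principle.

For the upper bound, assume $\overline W>0$ and run $(\boldsymbol q^\star,\boldsymbol m^\star)$ with probability $1-\epsilon$. Otherwise, draw uniformly a pair $(i,S)$ with $S=A^i\neq\emptyset$ for some $A\in\mathcal F$, and draw a price uniformly from $[0,\overline W]$. Sell $S$ to bidder $i$ at this price if his reported value exceeds it. Misreporting the value of such a bundle is now strictly dominated, and all other reported values are ignored. In every equilibrium the regret is thus at most $(1-\epsilon)\overline W/e+\epsilon\overline W$. $\square$

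## 5. Separable Mechanisms

Knowing the optimal value allows us to decide when the items can be sold separately without loss. This section concerns the additive model with hereditary sets and $\overline v^i_j>0$ for all $i$ and $j$.

Call a scenario *exclusive* if each item has a positive value for at most one bidder. Such a scenario satisfies $W(\boldsymbol v)=\sum_{i,j}v^i_j$. The scenario $\hat{\boldsymbol v}$ defined in (7) is exclusive and has welfare $\overline W$.

Fix a feasible separable mechanism. Let $x^i_j(w)$ be the probability that bidder $i$ receives item $j$ when he bids $w\in[0,\overline v^i_j]$ for it and all rivals bid zero for it. Define

$$
p^i_j(w)=wx^i_j(w)-\int_0^wx^i_j(\tau)\,\mathrm d\tau\qquad\text{and}\qquad R^i_j(w)=w-p^i_j(w).
$$

**Lemma 2.** *Each $x^i_j$ is nondecreasing, and the following statements hold.*

(a) *The regret in an exclusive scenario $\boldsymbol v$ is at least $\sum_{i,j}R^i_j(v^i_j)$.*

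(b) *If $0<b\le\overline v^i_j$, then $\mathbb E_{\mathbb G}[R^i_j(\tilde tb)]\ge b\,(2-x^i_j(b))/e\ge b/e$.*

*Proof.* In an exclusive scenario, the function $x$ in (3) equals $\sum_jv^i_jx^i_j(tv^i_j)$. If $v^i_j=\overline v^i_j$ is the only nonzero value, Lemma 1 shows that $x^i_j$ is nondecreasing. In general, Lemma 1 and (IR) at $t=0$ give

$$
u^i(\boldsymbol v)\ge\int_0^1x(t)\,\mathrm dt=\sum_{j\in\mathcal J}\int_0^{v^i_j}x^i_j(\tau)\,\mathrm d\tau.
$$

Hence $m^i(\boldsymbol v)\le\sum_jp^i_j(v^i_j)$, which proves (a). Applying Lemma 1 to $t\mapsto bx^i_j(tb)$ and $t\mapsto p^i_j(tb)$ gives $\mathbb E_{\mathbb G}[p^i_j(\tilde tb)]\le bx^i_j(b)/e$, which proves (b). $\square$

**Proposition 3.** *Suppose that all $\mathcal V^i$ are also convex and that some separable mechanism is optimal. If $\boldsymbol v$ is exclusive and $W(\boldsymbol v)=\overline W$, then each item $\ell$ has a bidder $k$ with $v^k_\ell=\overline v^k_\ell$.*

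*Proof.* A convex hereditary set contains every non-negative vector that lies below one of its elements. For each pair $(i,j)$ with $v^i_j>0$, let $M^i_j$ be the supremum of $R^i_j$ on $[0,v^i_j]$. The positive entries of $\boldsymbol v$ can be lowered independently, so Lemma 2(a) and Theorem 2 give

$$
\sum_{(i,j):\,v^i_j>0}M^i_j\le\frac{\overline W}e=\sum_{(i,j):\,v^i_j>0}\frac{v^i_j}e.
$$

By Lemma 2(b), $M^i_j\ge v^i_j/e$. Thus equality holds for each of these pairs. Using Lemma 2(b) again, we find that $x^i_j(v^i_j)=1$ and that $R^i_j(\tilde tv^i_j)=v^i_j/e$ almost surely. Since $\mathbb G$ has an atom at $1$ and a positive density, there is a single $t_0\in(1/e,1/2)$ such that

$$
R^i_j(v^i_j)=R^i_j(t_0v^i_j)=v^i_j/e\qquad\forall i\in\mathcal I,\ j\in\mathcal J.\tag{8}
$$

For pairs with $v^i_j=0$, these equalities are trivial.

Suppose that the claim fails for item $\ell$. Let $k$ be the bidder with $v^k_\ell>0$, or an arbitrary bidder if there is none. Set $b=(v^k_\ell+\overline v^k_\ell)/2>v^k_\ell$. Then some $w\in[0,b]$ satisfies $R^k_\ell(w)>v^k_\ell/e$. If $v^k_\ell=0$, this follows from Lemma 2(b). Otherwise $x^k_\ell=1$ on $[v^k_\ell,b]$, so $R^k_\ell(b)=R^k_\ell(v^k_\ell)+b-v^k_\ell$, and we may take $w=b$.

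Now replace the $(k,\ell)$ entry of $t_0\boldsymbol v$ by $w$. Bidder $k$'s new vector lies below the midpoint of $v^k$ and the vector whose only nonzero entry is $\overline v^k_\ell$ in position $\ell$. Both of these belong to $\mathcal V^k$. The new profile is therefore an exclusive scenario. By (8) and Lemma 2(a), its regret exceeds $\overline W/e$, which contradicts optimality. $\square$

**Theorem 4.** *In the additive model, let all $\mathcal V^i$ be compact, convex and hereditary, with $\overline v^i_j=\overline v^\star_j>0$ for all $i$ and $j$. Then* (MDP) *has a separable optimal solution if and only if $\overline W=\sum_j\overline v^\star_j$.*

*Proof.* Necessity follows by applying Proposition 3 to $\hat{\boldsymbol v}$. Conversely, restrict the mechanism of Theorem 1 from the enclosing box to $\mathcal V$. Its regret is at most $\sum_j\overline v^\star_j/e$, which equals $z^\star$ under the stated condition by Theorem 2. $\square$

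**Remark 4.** Consider the budget uncertainty sets

$$
\mathcal V^i=\Big\{v^i:\ 0\le v^i_j\le c_j\ \ \forall j,\ \ \sum_jv^i_j\le B^i\Big\},
$$

where all $c_j>0$ and $B^i\ge\max_jc_j$. By Theorem 4, separation is optimal exactly when items of sizes $c_j$ can be packed into bins of capacities $B^i$. Deciding whether separation is optimal thus contains the partition problem, and it is NP-hard already for two bidders. $\square$

Keeping all items has worst-case regret $\overline W=ez^\star$, so the best separable mechanism loses at most a factor $e$. This bound is tight. The proof uses a harmonic construction of the kind familiar from comparisons of bundled and separate sales (Hart and Nisan 2017).

**Proposition 4.** *Let $J=IL$ for a positive integer $L$, and let $\mathcal V^i=\{v^i\ge0:\sum_jv^i_j\le1\}$ for all $i$. Then $z^\star=I/e$, whereas every feasible separable mechanism has worst-case regret at least $I(1-1/H_L)$, where $H_L=\sum_{n=1}^L1/n$.*

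*Proof.* Here $\overline W=I$, so the first claim follows from Theorem 2. Split the items into blocks $\mathcal J^1,\dots,\mathcal J^I$ of size $L$. For $n\le L$, let bidder $i$ assign value $1/n$ to each item in a uniformly random $n$-element subset of $\mathcal J^i$, and value zero to all other items. If $\zeta$ is the worst-case regret of a separable mechanism, Lemma 2(a) gives

$$
\frac{I-\zeta}n\le\frac1L\sum_{i\in\mathcal I}\sum_{j\in\mathcal J^i}p^i_j(1/n).\tag{9}
$$

By monotonicity of $x^i_j$,

$$
p^i_j(1/n)\le\frac{x^i_j(1/n)}n-\sum_{k=n+1}^L\frac{x^i_j(1/k)}{k(k-1)}.
$$

When we sum over $n=1,\dots,L$, all terms on the right cancel except $x^i_j(1)\le1$. Summing (9) over $n$ therefore yields $(I-\zeta)H_L\le I$. $\square$

## 6. Positive Lower Bounds

We now turn to uncertainty sets that are not hereditary. Consider the additive model with

$$
\mathcal V^i=\times_{j\in\mathcal J}[\underline v_j,\overline v^i_j],\qquad0\le\underline v_j<\overline v^i_j,\tag{10}
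$$

and define

$$
d_j=\overline v^\star_j-\underline v_j,\qquad D=\sum_{j\in\mathcal J}d_j,\qquad\delta_j=\frac1e-\frac{\underline v_j}{d_j}.
$$

Note that $\delta_j>0$ if and only if $\underline v_j<\overline v^\star_j/(e+1)$.

We work with the *excess values* $w^i_j=v^i_j-\underline v_j$ and the *excess payments* $p^i=m^i-\sum_j\underline v_jq^i_j$. This substitution leaves the utility of every report unchanged. Thus $(\boldsymbol q,\boldsymbol m)$ is feasible if and only if $(\boldsymbol q,\boldsymbol p)$ is feasible on the shifted box, which is anchored at the origin. The regret becomes

$$
W(\boldsymbol w)-\sum_{i\in\mathcal I}p^i(\boldsymbol w)+\sum_{j\in\mathcal J}\underline v_j\Big(1-\sum_{i\in\mathcal I}q^i_j(\boldsymbol w)\Big).\tag{11}
$$

The last sum is non-negative, so Theorem 1 implies $z^\star\ge D/e$. To reach this bound, the seller has to sell leftover items at their lower bounds. The difficulty is that the chance of such a cheap purchase lowers the price that she can charge a high bidder. We offset this loss by collecting revenue from the runner-up.

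Consider a single item and drop its index. Rescale so that $d=1$, and assume that $\underline v=1/e-\delta$ with $0<\delta<1/e$. For $t\in[0,1]$, define

$$
f(t)=(1+\log t)^+,\qquad\eta(t)=(t-\tfrac12)^+(1-t),
$$

where $f(0)=0$. We will need the constants

$$
K=\int_{1/2}^1\frac{\eta(t)}{t^2}\,\mathrm dt=\tfrac32\log2-1\in(0.039,0.04),\qquad\rho=e^{-1-\delta K}\in(0.36,1/e).
$$

Finally, set

$$
\pi(t)=(t-\rho)^+-\delta\eta(t),\qquad g(t)=\int_0^t\frac{\pi'(\tau)}\tau\,\mathrm d\tau.
$$

**Lemma 3.** *The function $g$ is nondecreasing, and for all $t\in[0,1]$,*

$$
tg(t)-\int_0^tg(\tau)\,\mathrm d\tau=\pi(t),\qquad\eta(t)\le g(t)\le1-\eta(t),\qquad t\eta(t)\le\int_0^tg(\tau)\,\mathrm d\tau.
$$

*Proof.* The function $\eta$ vanishes on $[0,1/2]$, its slope is at most $1/2$, and $\rho<1/2$. Hence $\pi$ and $g$ are nondecreasing. The identity follows by integration by parts.

We have $g(1/2)=\log(1/(2\rho))>1-\log2>1/4$. Together with $\eta\le1/16$ and $t\eta(t)\le(t-1/2)^+/4$, this proves $\eta\le g$ and the last inequality.

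For $t\ge1/2$, another integration by parts and the definition of $\rho$ give

$$
g(t)=1+\log t+\delta\Big(\int_t^1\frac{\eta(\tau)}{\tau^2}\,\mathrm d\tau-\frac{\eta(t)}t\Big).
$$

Here $\eta(\tau)\le(1-t)/2$ for all $\tau\ge t$, and $\int_t^1\tau^{-2}\,\mathrm d\tau\le1$. Therefore $g(t)+\eta(t)\le1+\log t+(1-t)\le1$. For $t<1/2$, we have $\eta(t)=0$ and $g(t)\le g(1/2)\le1$. $\square$

Assume that $I\ge100/\delta$, and put $\epsilon=1/(I-1)$. Rank the bidders by their excess values, breaking ties by index, and let $t_1\ge t_2$ be the two largest excess values. The item is allocated with the following probabilities.

| Case | First bidder | Second bidder | Each other bidder |
|---|---|---|---|
| $t_1\le\delta$ | $0$ | $0$ | $0$ |
| $t_2\le\delta<t_1$ | $f(t_1)$ | $\epsilon(1-f(t_1))$ | $\epsilon(1-f(t_1))$ |
| $\delta<t_2$ | $\epsilon+(1-2\epsilon)g(t_1)$ | $\epsilon+(1-2\epsilon)\eta(t_1)$ | $\frac{1-2\epsilon}{I-2}\big(1-g(t_1)-\eta(t_1)\big)$ |

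The excess payments are

$$
p^i(\boldsymbol w)=\int_0^{w^i}\big(q^i(\boldsymbol w)-q^i(\tau,\boldsymbol w^{-i})\big)\,\mathrm d\tau.\tag{12}
$$

**Proposition 5.** *This mechanism is feasible on $[0,1]^I$, and its regret* (11) *is at most $1/e$.*

*Proof.* We check feasibility (Step 1) and then bound the regret (Step 2).

*Step 1.* By Lemma 3, all probabilities in the table are non-negative. In the last two cases they sum to one. By Lemma 1 and (12), it remains to show that each bidder's probability is nondecreasing in his own bid $\tau$. Let $y\ge y'$ be the two highest rival bids.

If $y\le\delta$, his probability is $f(\tau)$, because $f$ vanishes on $[0,\delta]$. If $y>\delta$, he passes through up to three consecutive phases as $\tau$ increases.

- While $\tau\le\delta$ or he ranks below second, his probability is a constant of at most $\epsilon$. It equals $\epsilon(1-f(y))$ if $y'\le\delta$. If $y'>\delta$, it equals $\frac{1-2\epsilon}{I-2}(1-g(y)-\eta(y))$, and $\frac{1-2\epsilon}{I-2}\le\epsilon$.
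- While $\tau>\delta$ and he ranks second, it is $\epsilon+(1-2\epsilon)\eta(y)$.
- When he ranks first, $\tau\ge y$ and it is $\epsilon+(1-2\epsilon)g(\tau)$.

Monotonicity follows because $g$ is nondecreasing and $\eta\le g$. In particular, all excess payments are non-negative.

*Step 2.* If $t_1\le\delta$, the regret is $t_1+\underline v\le1/e$. In the other two cases the item is sold with certainty, so the last term of (11) vanishes. If $t_2\le\delta<t_1$, the first bidder pays $t_1f(t_1)-\int_0^{t_1}f(\tau)\,\mathrm d\tau=(t_1-1/e)^+$, and the regret is again at most $1/e$.

Finally, let $t_2>\delta$. The second bidder would receive probability at most $\epsilon$ with any bid in $[0,\delta]$, so he pays at least $(1-2\epsilon)\delta\eta(t_1)$. The first bidder would receive probability at most $\epsilon+(1-2\epsilon)\eta(t_2)$ with any bid below $t_2$. He therefore pays at least

$$
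(1-2\epsilon)\Big(t_1g(t_1)-t_2\eta(t_2)-\int_{t_2}^{t_1}g(\tau)\,\mathrm d\tau\Big)\ge(1-2\epsilon)\pi(t_1),
$$

where we used Lemma 3. The two payments add up to at least $(1-2\epsilon)(t_1-\rho)$. Since $t_1\le1$, the regret is at most $\rho+2\epsilon(1-\rho)$. As $\epsilon\le\delta/99$ and $1-\rho\le1.8\rho$, we obtain

$$
\rho+2\epsilon(1-\rho)\le\rho\Big(1+\frac{3.6\,\delta}{99}\Big)\le\rho(1+\delta K)\le\rho e^{\delta K}=\frac1e.\qquad\square
$$

**Theorem 5.** *Consider the additive model with the boxes* (10).

(a) *Suppose that every item with $\underline v_j>0$ satisfies $\underline v_j<\overline v^\star_j/(e+1)$ and $I\ge100/\delta_j$. Then a separable mechanism is optimal, and*

$$
z^\star=\sum_{j\in\mathcal J}\frac{\overline v^\star_j-\underline v_j}e.
$$

(b) *Suppose that $\overline v^i_j=\overline v^\star_j$ for all $i$ and $j$, and that $\underline v_\ell>\overline v^\star_\ell/(e+1)$ for some item $\ell$. Then $z^\star>\sum_j(\overline v^\star_j-\underline v_j)/e$ for every $I$.*

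*Proof of (a).* Sell each item with $\underline v_j=0$ as in Theorem 1. Sell each other item by the mechanism of Proposition 5, scaled by $d_j$ and restricted to the bidders' ranges. The resulting separable mechanism is feasible, and item $j$ contributes at most $d_j/e$ to its regret. This matches the lower bound $D/e$ derived from (11). $\square$

To prove (b), we show that a mechanism with regret close to $D/e$ must leave item $\ell$ almost always unsold in a particular scenario, and that this is too costly. The details are in the appendix.

**Remark 5.** Serving low bidders is necessary in (a). Consider one item with $0<\underline v<\overline v^\star/(e+1)$ and a feasible mechanism that sells only to a highest bidder. Give a bidder with the largest upper bound the value $\tilde t\,\overline v^\star$, where $\tilde t\sim\mathbb G$, and give all rivals the value $\underline v$. The rivals pay at most zero, so Lemma 1 bounds the expected regret below by $\overline v^\star/e$. In particular, second price auctions gain nothing in the worst case from such a lower bound. $\square$

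## 7. Concluding Remarks

For products of compact hereditary uncertainty sets and downward closed allocation constraints, the minimax regret is a fraction $1/e$ of the largest possible welfare. This constant does not depend on additivity, on symmetry or on the sets being boxes. Separation is more fragile. For additive bidders with convex hereditary sets and common item-wise bounds, it is optimal precisely when those bounds can be reached together. It is also optimal on boxes with common lower bounds below the threshold of Theorem 5, provided that there are enough bidders.

Some questions remain open. Theorem 5 does not determine the optimal value at or above its threshold, or for few bidders, and we have not optimized the constant $100$. The mechanism of Theorem 2 requires solving the winner determination problem (5), which can be computationally hard. It would be useful to know what regret efficient mechanisms can guarantee in such cases.

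## Appendix

*Proof of Theorem 5(b).* We know that $z^\star\ge D/e$. We assume equality and deduce that $\underline v_\ell\le d_\ell/e$, which contradicts the hypothesis.

Fix $h\in(0,1/e)$ and a feasible mechanism with worst-case regret at most $D/e+h^2$. We use excess values and payments throughout. The shifted boxes are hereditary, so (4) applies to $\boldsymbol p$. By (IR), a bidder whose excess values all vanish pays at most zero.

Let $\boldsymbol d=(d_1,\dots,d_J)$, let $\boldsymbol d'$ be this vector with its $\ell$th entry set to zero, and put $D'=D-d_\ell$. Let $\boldsymbol w_0$ be the scenario in which bidder 1 has the vector $(1/e-h)\boldsymbol d'$ and all others have the zero vector. Write $\theta^i=q^i_\ell(\boldsymbol w_0)$. Steps 1 and 2 show that these probabilities are small, and they discard the non-negative last term of (11). Step 3 uses that term.

*Step 1.* Give bidder 1 the vector $\tilde t\boldsymbol d$ with $\tilde t\sim\mathbb G$, and give all others the zero vector. By (4), the expected regret is at least $D/e+u^1(\boldsymbol d/e,\boldsymbol 0)$. Hence $u^1(\boldsymbol d/e,\boldsymbol 0)\le h^2$. A bidder with vector $\boldsymbol d/e$ could report $(1/e-h)\boldsymbol d'$, so (IC) and (IR) imply

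$$
h^2\ge u^1(\boldsymbol d/e,\boldsymbol 0)\ge h\sum_{j\ne\ell}d_jq^1_j(\boldsymbol w_0)+\frac{d_\ell}e\,\theta^1.
$$

By (IR), $p^1(\boldsymbol w_0)\le\sum_{j\ne\ell}d_jq^1_j(\boldsymbol w_0)$. We conclude that

$$
p^1(\boldsymbol w_0)\le h\qquad\text{and}\qquad\frac{d_\ell}e\,\theta^1\le h^2.\tag{13}
$$

*Step 2.* Fix $i\ne1$. Let $\boldsymbol w(t,t')$ be the scenario in which bidder 1 has the vector $t\boldsymbol d'$, bidder $i$ has the excess value $t'd_\ell$ for item $\ell$, and all other entries vanish. Let $\tilde t,\tilde t'\sim\mathbb G$ be independent. Applying (4) to both bidders shows that the expected regret at $\boldsymbol w(\tilde t,\tilde t')$ is at least

$$
D/e+\mathbb E\big[u^1(\boldsymbol w(1/e,\tilde t'))\big].
$$

The last expectation is thus at most $h^2$. As in Step 1, (IC) and (IR) give $h\,p^1(\boldsymbol w(1/e-h,t'))\le u^1(\boldsymbol w(1/e,t'))$ for every $t'$. Hence

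$$
\mathbb E\big[p^1(\boldsymbol w(1/e-h,\tilde t'))\big]\le h.
$$

Next, $\boldsymbol w(1/e-h,0)=\boldsymbol w_0$, so (IC) and (IR) give $u^i(\boldsymbol w(1/e-h,1/e))\ge\theta^id_\ell/e$. By (4),

$$
\mathbb E\big[p^i(\boldsymbol w(1/e-h,\tilde t'))\big]\le(1-\theta^i)\,d_\ell/e.
$$

The expected welfare at $\boldsymbol w(1/e-h,\tilde t')$ is $(1/e-h)D'+2d_\ell/e$. The expected regret there is consequently at least $D/e-h(D'+1)+\theta^id_\ell/e$, which implies

$$
\frac{d_\ell}e\,\theta^i\le h^2+h(D'+1).\tag{14}
$$

*Step 3.* Evaluating (11) at $\boldsymbol w_0$ and using (13) gives

$$
\frac De+h^2\ge\Big(\frac1e-h\Big)D'-h+\underline v_\ell\Big(1-\sum_{i\in\mathcal I}\theta^i\Big).
$$

By (13) and (14), $\sum_i\theta^i$ tends to zero with $h$, whichever mechanisms are chosen. In the limit we obtain $D/e\ge D'/e+\underline v_\ell$, that is, $\underline v_\ell\le d_\ell/e$. $\square$
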